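# A Short Proof of the Causal Volterra Limit of Mamba

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang, Tsai, Wertheimer and Ye showed that the tokens of a fixed-clock SISO Mamba block converge, at first order in the mesh width, to the solution of a causal Volterra equation on the sphere. We give a shorter proof of the full theorem. The step function formed by the tokens already satisfies the Volterra equation up to an error proportional to the mesh width, however irregular the tokens are. A single Grönwall comparison then gives existence, uniqueness and the convergence rate together. The argument needs no well-posedness theory in a function space and no spatial regularity of the limit. Its constants are explicit and independent of the initial field, the depth horizon and the decay rate.

## 1. Introduction

Geshkovski et al. [5] study the tokens of a transformer as particles moving on a sphere, and Karagodin et al. [7] treat the causally masked case. Chang et al. [1] bring this viewpoint to the selective state space models Mamba-2 and Mamba-3 [4, 8]. Their main theorem identifies the limit of many tokens as a *causal Volterra equation*, with uniform error $O(1/T)$ for $T$ tokens on a quasi-uniform mesh.

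The proof in [1] inserts the continuum solution into the discrete sum. That solution must first be constructed, by Picard–Lindelöf in a Banach space. It must then be shown to stay Lipschitz in position, which takes a three-term splitting and a Grönwall argument. A Riemann-sum estimate and a second Grönwall argument control the error at mesh points, and spatial regularity is used again between them.

We insert the discrete solution into the integral instead. The token interpolant is constant on cells, so the sum is exactly an integral in which positions have been rounded to the mesh. Undoing the rounding changes no state argument. We therefore never compare states at two different positions, and the need for spatial regularity disappears. The same estimate shows that the interpolants form a Cauchy sequence, which constructs the limit. The step-function representation is borrowed from graph limits [9], and the comparison of approximate solutions is classical [3, 6]; Section 4 gives details.

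This note provides (i) a proof of Theorem 1 of [1], well-posedness included, from one defect bound and one use of Grönwall's inequality; (ii) an error constant that is uniform in the initial field and the decay rate; and (iii) spatial regularity of the limit as a consequence of convergence.

## 2. The Fixed-Clock Particle System

Tokens lie on $\mathcal S:=\{z\in\mathbb R^d:\|z\|^2=d\}$, with tangent projector $P_z:=I-zz^\top/d$. The value map is $V(w):=S_o\,\mathrm{SiLU}(S_xw)$, where $S_o,S_x$ are fixed matrices and $\mathrm{SiLU}(r)=r/(1+e^{-r})$ acts coordinatewise. Since $V$ is smooth, it has a finite bound $M_V$ and Lipschitz constant $L_V$ on $\mathcal S$.

The input gates determine a mesh $0=s_0<s_1<\dots<s_T=1$ that does not change with depth $t$. We allow any such mesh, and write $\delta_i:=s_i-s_{i-1}$ and $\delta_{\max}:=\max_i\delta_i$. The *cells* are the intervals $(s_{i-1},s_i]$, with the point $0$ added to the first. In the constant-horizon scaling of [1], the decay rate $a\ge0$ and the content kernel $\kappa:[0,1]^2\times\mathcal S\times\mathcal S\to\mathbb R$ do not depend on $T$. The kernel is assumed to satisfy $|\kappa|\le M_\kappa$ and

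$$|\kappa(x,\xi;z,w)-\kappa(x',\xi';z',w')|\le L_\kappa^{\rm pos}\big(|x-x'|+|\xi-\xi'|\big)+L_\kappa^{\rm state}\big(\|z-z'\|+\|w-w'\|\big).\tag{1}$$

The tokens evolve by

$$\dot u_i=P_{u_i}\sum_{j\le i}\delta_j\,e^{-a(s_i-s_j)}\,\kappa(s_i,s_j;u_i,u_j)\,V(u_j),\qquad u_i(0)\in\mathcal S.\tag{2}$$

This finite system has a unique global solution on $\mathcal S^T$. Indeed, evaluating its right side at the points $\sqrt d\,u_j/\|u_j\|$ gives a locally Lipschitz field on $(\mathbb R^d\setminus\{0\})^T$ whose $i$th component is orthogonal to $u_i$. The local solution conserves every $\|u_i\|$, so it stays in a compact set and exists for all $t\ge0$.

The *interpolant* is $u^{(T)}(x,t):=u_i(t)$ for $x$ in the $i$th cell. We abbreviate $v(\cdot,t)$ to $v(t)$ and write $\|\cdot\|_\infty$ for the supremum over all $x\in[0,1]$.

## 3. Main Result: The Volterra Limit with Explicit Constants

The limiting equation is

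$$\boxed{\;\partial_tu(x,t)=P_{u(x,t)}\int_0^xe^{-a(x-\xi)}\,\kappa\big(x,\xi;u(x,t),u(\xi,t)\big)\,V\big(u(\xi,t)\big)\,d\xi.\;}\tag{3}$$

A *path* is a Borel map $[0,1]\times[0,\infty)\to\mathcal S$. A *solution* is a path that is differentiable in $t$ and satisfies (3) at every point. Set

$$M:=M_\kappa M_V,\qquad K:=L_\kappa^{\rm pos}M_V,\qquad L:=2L_\kappa^{\rm state}M_V+\frac{2M}{\sqrt d}+M_\kappa L_V,\qquad \omega(\delta):=(3M+2K)\,\delta.$$

**Theorem 1 (Causal Volterra limit; cf. [1, Theorem 1])** *Let $\kappa$ be bounded and satisfy (1). Suppose that $\delta^{(T)}_{\max}\to0$ and that $u^{(T)}(0)$ converges uniformly to a field $u_0:[0,1]\to\mathcal S$. Then (3) has exactly one solution $u$ with $u(0)=u_0$, and for every $T$ and every $t_f>0$,*

$$\sup_{0\le t\le t_f}\|u^{(T)}(t)-u(t)\|_\infty\le e^{Lt_f}\Big(\|u^{(T)}(0)-u_0\|_\infty+t_f\,\omega\big(\delta^{(T)}_{\max}\big)\Big).\tag{4}$$

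*Thus $u^{(T)}\to u$ uniformly on $[0,1]\times[0,t_f]$. If the initial error is $O(\delta_{\max})$ and $\delta_{\max}=O(1/T)$, the rate is $O(1/T)$.*

Appendix A contains the whole proof. The statement in [1] also assumes that $u_0$ is Lipschitz, which we do not need.

**The Mamba kernels.** The theorem in [1] further asserts that (1) holds for the SISO Mamba-3 kernel

$$\kappa_\theta(x,\xi;z,w)=\langle C(z),\mathcal R_\theta(x-\xi)B(w)\rangle,\qquad C(z):=\mathrm{SiLU}(S_Cz),\quad B(w):=\mathrm{SiLU}(S_Bw).$$

Here $\mathcal R_\theta(r)$ is block diagonal and rotates the $m$th coordinate plane by $\theta[m]r$; Mamba-2 corresponds to $\theta=0$. Let $M_C,M_B'$ and $L_C,L_B$ be the bounds and Lipschitz constants of the smooth maps $C,B$ on $\mathcal S$. The matrix $\mathcal R_\theta(r)$ is orthogonal, and

$$\|\mathcal R_\theta(r)-\mathcal R_\theta(r')\|_{\rm op}=\max_m\big|e^{\mathrm i\theta[m]r}-e^{\mathrm i\theta[m]r'}\big|\le\|\theta\|_\infty|r-r'|.$$

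Changing one factor at a time proves the assertion, with

$$M_\kappa=M_CM_B',\qquad L_\kappa^{\rm pos}=\|\theta\|_\infty M_CM_B',\qquad L_\kappa^{\rm state}=\max\{L_CM_B',\,M_CL_B\}.$$

**Remark (dependence of the constants).** The modulus produced by the proof in [1] involves $a$ and a bound on the spatial Lipschitz constant of $u$. Through that bound it depends on $\mathrm{Lip}(u_0)$ and grows exponentially with $t_f$. Our $\omega$ involves none of these quantities. In particular, (4) holds with the same constants from full-history memory ($a=0$) to nearly local dynamics ($a\to\infty$).

## 4. Discussion

The theorem is due to Chang et al. [1], and our contribution is the shorter route to it. Two by-products follow. Appendix B recovers spatial Lipschitz regularity by placing two points in one cell. Appendix C treats the two-tap Mamba-3 mask by changing the rounding rule. As in [1], the clock is frozen over depth and the estimate concerns finite horizons.

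The closest earlier technique is that of Medvedev [9], who writes a network of ODEs as an integral equation for a step function and compares kernels. His comparison also avoids spatial regularity. It is carried out in $L^2$, after a separate contraction argument for well-posedness. Paul and Trélat [10] obtain sup-norm graph limits through Riemann sums on tagged partitions. They assume an interaction continuous in the labels, which the causal cutoff $\mathbf 1_{\{\xi\le x\}}$ is not. Step 3 below is the standard comparison of approximate solutions [3, Chapter 1; 6, Section I.10]. Step 4 is Cauchy's construction of a solution from such approximations, with the token mesh in place of the time mesh.

A later paper of Chang et al. [2, Section 3.1] extends the limit to arbitrary two-tap gates and to variable decay and rotation profiles. It retains the Lipschitz initial field and the comparison at mesh points. The fact that the limit does not depend on the two-tap gates, reproved in Appendix C, is theirs. We do not treat their variable profiles.

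**Appendix organization.** Appendix A proves Theorem 1. Appendices B and C give the two by-products, neither of which is used in that proof.

## Appendix A. Proof of Theorem 1

We use Grönwall's inequality in the following form: if $\rho\ge0$ is bounded and measurable on $[0,t_f]$ and $\rho(t)\le A+L\int_0^t\rho$ there, then $\rho(t)\le Ae^{Lt}$.

**Step 1: The Volterra field is Lipschitz.** Put $E(r):=e^{-a\max\{r,0\}}$, a nonincreasing function from $\mathbb R$ to $[0,1]$, and $g(x,\xi;z,w):=\kappa(x,\xi;z,w)P_zV(w)$. Then (3) reads $\partial_tu=F[u(t)]$, where

$$F[v](x):=\int_0^xE(x-\xi)\,g\big(x,\xi;v(x),v(\xi)\big)\,d\xi.$$

On $\mathcal S$ we have $\|P_z\|_{\rm op}\le1$ and $\|P_z-P_{z'}\|_{\rm op}\le2\|z-z'\|/\sqrt d$. Hence $\|g\|\le M$, and changing the three factors of $g$ in turn gives

$$\|g(x,\xi;z,w)-g(x',\xi';z',w')\|\le K\big(|x-x'|+|\xi-\xi'|\big)+L\max\{\|z-z'\|,\|w-w'\|\}.\tag{5}$$

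Consequently, for Borel maps $v,w:[0,1]\to\mathcal S$,

$$\|F[v]\|_\infty\le M,\qquad\|F[v]-F[w]\|_\infty\le L\|v-w\|_\infty.\tag{6}$$

Say that a path $v$ has *defect at most $\varepsilon$* if

$$\Big\|v(x,t)-v(x,0)-\int_0^tF[v(\tau)](x)\,d\tau\Big\|\le\varepsilon t\qquad\text{for all }x,t.\tag{7}$$

Solutions have defect zero. Conversely, (6) shows that a path of defect zero is $M$-Lipschitz in $t$ and that $t\mapsto F[v(t)]$ is then continuous in the sup norm. Such a path is therefore a solution, of class $C^1$ in $t$.

**Step 2: The interpolant has defect at most $\omega(\delta_{\max})$.** Write $U:=u^{(T)}(t)$ and $\delta:=\delta_{\max}$. Let $\bar x$ be the right endpoint of the cell containing $x$, so that $0\le\bar x-x\le\delta$. The $j$th cell has length $\delta_j$, and on it $\bar\xi=s_j$ and $U(\xi)=u_j$. Thus (2) says exactly that

$$\partial_tu^{(T)}(x,t)=\int_0^{\bar x}E(\bar x-\bar\xi)\,g\big(\bar x,\bar\xi;U(x),U(\xi)\big)\,d\xi.\tag{8}$$

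Erasing the bars turns the right side into $F[U](x)$. We erase them in three moves.

- In the upper limit, the change is at most $M\delta$.
- In $g$, the change is at most $2K\delta$ by (5), because the state arguments stay the same.
- In $E$, the lag $\bar x-\bar\xi$ is within $\delta$ of $r:=x-\xi$. Since $E$ is monotone, the change is at most

$$M\int_0^x\big(E(r-\delta)-E(r+\delta)\big)\,dr=M\Big(\int_{-\delta}^{\delta}E-\int_{x-\delta}^{x+\delta}E\Big)\le2M\delta.$$

The total is at most $\omega(\delta)$. Integrating in $t$ gives (7) with $\varepsilon=\omega(\delta)$.

**Step 3: Comparison of two paths.** Let $v,w$ have defects at most $\varepsilon,\varepsilon'$. The function $\rho(t):=\sup_{\tau\le t}\|v(\tau)-w(\tau)\|_\infty$ is bounded and nondecreasing. By (6) and (7),

$$\rho(t)\le\rho(0)+t_f(\varepsilon+\varepsilon')+L\int_0^t\rho(\tau)\,d\tau\qquad(0\le t\le t_f).$$

Grönwall's inequality yields

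$$\sup_{0\le t\le t_f}\|v(t)-w(t)\|_\infty\le e^{Lt_f}\big(\|v(0)-w(0)\|_\infty+t_f(\varepsilon+\varepsilon')\big).\tag{9}$$

**Step 4: Conclusion.** Apply (9) to two interpolants $u^{(T)}$ and $u^{(T')}$. Their initial values converge uniformly and their defects tend to zero, so the sequence is uniformly Cauchy on $[0,1]\times[0,t_f]$ for every $t_f$. Its limit $u$ is Borel, takes values in the closed set $\mathcal S$, and satisfies $u(0)=u_0$. By (6) we may pass to the limit in (7). Thus $u$ has defect zero and solves (3).

Applied to two solutions, (9) gives uniqueness. Applied to $u^{(T)}$ and $u$, it gives (4). ∎

## Appendix B. Spatial Regularity from Convergence

**Corollary 2 (Lipschitz propagation)** *If $u_0$ in Theorem 1 is $\Lambda$-Lipschitz, then $u(t)$ is Lipschitz with constant at most $4e^{Lt}\big(\Lambda+(3M+2K)t\big)$.*

**Proof** Fix $x<y$ and put $h:=y-x$. Choose a mesh with $\delta_{\max}\le2h$ in which $x$ and $y$ share a cell: take that cell to be $(x-h,y]$ if $x>h$ and $[0,y]$ otherwise. Start (2) from $u_i(0)=u_0(s_i)$. By Step 2 and (9), the interpolant at depth $t$ is uniformly within $e^{Lt}\big(2h\Lambda+t\,\omega(2h)\big)$ of $u(t)$. It takes the same value at $x$ and $y$, so $\|u(x,t)-u(y,t)\|$ is at most twice this quantity. ∎

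Together with Step 1, this places $u$ in $C^1([0,\infty);C([0,1];\mathbb R^d))$, the solution class used in [1].

## Appendix C. The Two-Tap Mask

The exponential-trapezoidal rule of Mamba-3 has gates $\lambda_j\in(0,1]$, held fixed over depth. It replaces the weight $\delta_j$ in (2) by $\lambda_j\delta_j+(1-\lambda_{j+1})\delta_{j+1}$ for $j<i$, and by $\lambda_i\delta_i$ for $j=i$. The resulting system has global solutions by the argument of Section 2.

**Proposition 3 (Arbitrary two-tap gates; cf. [2, Theorem 1])** *Let $u$ solve (3) with a $\Lambda$-Lipschitz initial field $u_0$. For any mesh and any gates, the two-tap tokens satisfy*

$$\max_i\|u_i(t)-u(s_i,t)\|\le e^{Lt}\Big(\max_i\|u_i(0)-u_0(s_i)\|+\Lambda\delta_{\max}+(6M+2K)\,t\,\delta_{\max}\Big).$$

**Proof** Write $\delta:=\delta_{\max}$ and change the rounding rule. Round the first cell to $s_1$. For $k\ge2$, round $(s_{k-1},s_k-\lambda_k\delta_k]$ down to $s_{k-1}$ and the rest of the $k$th cell up to $s_k$. Then $|\bar x-x|\le\delta$ and $\bar s_i=s_i$. Define a path by $v(x,t):=u_i(t)$ whenever $\bar x=s_i$.

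Let $c:=(1-\lambda_1)\delta_1$. The part of $(c,s_i]$ rounded to $s_j$ has length equal to the two-tap weight of token $j$ in row $i$. Hence $v$ satisfies (8) with lower limit $c$ in place of $0$.

Now repeat Step 2. The two limits of integration contribute at most $2M\delta$, and the positions in $g$ at most $2K\delta$. The lag moves by at most $2\delta$ and so contributes at most $4M\delta$. Thus $v$ has defect at most $(6M+2K)\delta$. Also $\|v(0)-u_0\|_\infty\le\max_i\|u_i(0)-u_0(s_i)\|+\Lambda\delta$. Apply (9) to $v$ and $u$, and evaluate at $x=s_i$. ∎
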